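# The Price of Misreporting in Sequential User-Centric Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sequential user-centric selection model of Chen and Xie, $K$ collaborating users are assigned to $M$ arms with stochastic resources, pay known movement costs, and pool the rewards they observe. We ask what this collaboration costs when up to $f$ unknown users misreport. There is no trusted feedback, so a report can be checked only by sending another user to the same arm. We assume bounded costs and means, sub-Gaussian rewards, $K\ge 2f+1$, and users who obey the assignment and service order chosen by the decision maker.

The answer depends on two statistics of the Hungarian reductions of the cost matrix. The price $\alpha$ of detecting a lie is a *sum* over arms, and the price $\beta$ of identifying the liar is a *maximum* over arms. For every cost matrix and horizon $T\ge M$, the minimax regret is $(\alpha+f\beta)^{1/3}T^{2/3}$, up to a factor $f^{4/3}$, logarithmic factors, and an additive $\widetilde O(K\sqrt{fMT})$. A polynomial-time algorithm attains the upper bound. An efficiently computable integer sorts cost matrices into three classes. Among algorithms with regret $\widetilde O(\sqrt T)$ when all users are honest, the best regret exponent under misreporting is $1/2$, $2/3$ or $3/4$, according to the class.

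## Introduction

Chen and Xie (2022) introduced a multi-play multi-armed bandit (MP-MAB) in which plays may share an arm, arms hold random amounts of resource, and each play has its own movement costs. They solve the offline problem by bipartite matching. Their online algorithm estimates each reward mean by averaging the observations of all plays.

The decision maker in that model is a group of collaborating users, so its data consist of what those users say they received.

**Example 1** *(1)* **Edge computing.** *The platform sees which tasks a server accepts, but each device measures its own quality of service, and its meter may be broken. (2)* **Ridesharing.** *A group of drivers sees the requests at every pickup location, but only the driver knows what a ride paid. A driver may understate the value of a location.*

One such user can shift a pooled average arbitrarily. The usual remedy is to compare the reports of several users. Movement costs make this remedy expensive, because efficient assignments send different users to different arms.

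**Example 2** *Take two arms with ample resource and nearly equal means, and three plays, of which one may misreport. Play 1 reaches both arms for free. Plays 2 and 3 reach arm 1 for free and pay $0.3$ for arm 2. If play 1 reports that arm 2 is slightly worse, each sample that checks the claim loses about $0.3$. Without movement costs, the same sample would lose almost nothing.*

Example 2 raises two questions. *For a given cost matrix, how much regret does misreporting cause? How much must be paid for protection even when nobody lies?* Under the assumptions in the abstract, our contributions are:

- We define two statistics $\alpha$ and $\beta$ of the cost matrix. They bound the cost of all useful checks, for all reward and resource distributions.
- We design `AuditActPrf`, which runs in polynomial time, and prove lower bounds for *each* cost matrix. The coefficients of $T^{2/3}$ in the two bounds differ by at most $f^{4/3}$ times logarithms, with no power of $M$ or $K$.
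- We determine the trade-off between honest regret and regret under misreporting for each fixed cost matrix, up to logarithms. The linear cost pattern in Chen and Xie's experiments produces all three classes as the number of users varies.

## Related Work

**Modeling perspective.** Shareable arms are also studied by Wang, Xie, and Lui (2022) and Xie et al. (2025), with truthful feedback. Collaboration with dishonest agents goes back at least to Awerbuch and Kleinberg (2008). Mitra et al. (2022) obtain near-optimal $\sqrt T$ regret when all agents face the same problem, and Hu, Wang, and Chen (2025) treat decentralized agents. Ghaffari et al. (2024) allow different arm sets and measure the adversary by its total corruption. In our model corruption is unlimited, and the cost of a check depends on who performs it.

The closest work is Rangi et al. (2022), where the learner can buy *trusted* rewards. They prove a lower bound of order $T\sqrt{M/N}$ with $N$ verifications, and hence $T^{2/3}$ when verifications are charged. Similar rates arise with paid observations (Seldin et al. 2014) and in partial monitoring (Bartók et al. 2014). The exponent $2/3$ is therefore familiar. Here no observation is trusted and no verification price is given. Our contribution is to determine the effective price from the assignment problem, including when it is zero.

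**Algorithmic perspective.** We use the matching graph of Chen and Xie and standard shortest-path potentials (Ahuja, Magnanti, and Orlin 1993). Consulting $f+1$ parties, and $f$ more after a disagreement, is known in fault-tolerant computing (Wood et al. 2011; Gupta and Vaidya 2019). So is limiting the number of disputes by removing parties (Hirt, Maurer, and Przydatek 2000). Rangi et al. clip unverified estimates around verified ones; we do this separately for each play. Our relative-error bound on estimated regrets follows the style of Agarwal et al. (2014). For fixed $f$, our additive term has the same order as the $\widetilde O(K\sqrt{MT})$ bound that Xie et al. (2025) prove with honest users. We do not claim that this term is optimal in $M$ and $K$.

## System Model & Problem Formulation

### System Model

There are $M\ge2$ arms, $K$ plays and $T$ time slots. The horizon and an integer $f\ge1$ with $K\ge2f+1$ are known.

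**Arm model.** In slot $t$, arm $m$ has $D_{t,m}\ge1$ units of resource. These integers are independent, and identically distributed over $t$. Write $P_{m,j}=\mathbb P[D_{t,m}\ge j]$. Each unit yields an independent 1-sub-Gaussian reward, drawn from a fixed distribution with mean $\mu_m\in[0,1]$. Both $\boldsymbol\mu$ and $\boldsymbol P$ are unknown. All $D_{t,m}$ are revealed at the end of slot $t$.

**Play model.** Play $k$ pays a known cost $c_{k,m}\in[0,1/2]$ to pull arm $m$. Let $C=[c_{k,m}]$. In each slot the decision maker selects an action profile $\boldsymbol a_t\in[M]^K$ and an order of the plays on each arm. The first $D_{t,m}$ plays on arm $m$ are served. Chen and Xie leave the service order unspecified; letting the decision maker choose it is our assumption.

**Report model.** An unknown set $F\subseteq[K]$ of at most $f$ plays is *faulty*. Every play follows its assignment and collects its true reward. A served honest play reports that reward. A served faulty play may report any number, chosen with knowledge of the instance and of everything that has happened so far.

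### The Decision Problem

Let $n_m(\boldsymbol a)$ be the number of plays on arm $m$, called its *load*. The utility is that of Chen and Xie:

$$U(\boldsymbol a)=\sum_{m}\sum_{j=1}^{n_m(\boldsymbol a)}\mu_mP_{m,j}-\sum_k c_{k,a_k}.$$

Fix a maximizer $\boldsymbol a^*$ and let $r(\boldsymbol a)=U(\boldsymbol a^*)-U(\boldsymbol a)$. The regret is $\mathbb E\sum_t r(\boldsymbol a_t)$. It counts the true utility of all plays, faulty ones included.

For a given matrix $C$ and a possibly randomized algorithm, define:

- $R_T^0$, the supremum of the regret over reward and resource distributions when $F=\emptyset$;
- $R_T^f$, the supremum when $F$ and its reporting strategy also vary.

Thus $R_T^0\le R_T^f$. Put $L=\ln(4MKT^3)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless stated otherwise. All proofs are in the Appendix.

## The Offline Cross-Checking Problem

### Reduced Cost Matrices

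For a $K\times M$ matrix $S$, let $S_m^{(s)}$ be the $s$-th smallest entry of column $m$.

**Definition 1** *A matrix $S$ is a reduction of $C$ if $S_{k,m}=c_{k,m}+y_k-\theta_m$ for some vectors $\boldsymbol y,\boldsymbol\theta$, all entries are nonnegative, and every row and column contains a zero. With maxima taken over all reductions, define*

$$\alpha=\max_S\sum_m S_m^{(f+1)},\qquad \beta=\max_S\max_m S_m^{(2f+1)},\qquad\kappa=\alpha+f\beta .$$

These row and column shifts are the operations of the Hungarian method. A zero at $(k,m)$ gives $\theta_{m'}-\theta_m\le c_{k,m'}-c_{k,m}\le1/2$, so we may always take $\boldsymbol\theta\in[1/4,3/4]^M$. The reductions form a compact subset of $[0,1]^{K\times M}$. Hence the maxima are attained, $\alpha\le M$ and $\beta\le1$.

**Definition 2** *Play $l$ is a stand-in for play $k$ at arm $m$ if*

$$c_{l,m}+c_{k,m'}\le c_{k,m}+c_{l,m'}\quad\text{for all }m'.$$

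*The redundancy $q$ of $C$ is the minimum, over $k$ and $m$, of the number of such stand-ins, counting $k$ itself.*

A stand-in can trade places with $k$ from any arm without raising the total cost. Let $S^k$ be the reduction whose row $k$ is zero:

$$S^k_{l,m}=c_{l,m}-c_{k,m}-\min_{m'}(c_{l,m'}-c_{k,m'}).$$

**Lemma 1** *For all $m$ and $s$, $\max_S S_m^{(s)}=\max_k (S^k)_m^{(s)}$. Consequently, $\alpha=0$ if and only if $q\ge f+1$, and $\beta=0$ if and only if $q\ge2f+1$.*

By Lemma 1, the number $q$, computable in time $O(K^2M)$, tells us which statistics vanish.

Either statistic can dominate. Let $f=1$ and $M\ge3$, and let each play have a free home arm and pay $\eta\in(0,1/2]$ elsewhere. With one play per home, $\alpha\ge M\eta$ and $\beta\le2\eta$. With two plays per home, $\alpha=0<\beta$.

### Connecting Reductions and Action Profiles

**From instances to reductions.** Define the *load gap* of arm $m$ by

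$$g_m=\min\{r(\boldsymbol a):n_m(\boldsymbol a)\ne n_m(\boldsymbol a^*)\}.$$

**Lemma 2** *For every $(\boldsymbol\mu,\boldsymbol P)$ there is a reduction $S$ such that, for all $k$ and $m$,*

$$\min\{r(\boldsymbol a):a_k=m\}\le S_{k,m}+g_m .$$

Only arms with small load gaps need accurate estimates. Lemma 2 says that a single reduction bounds the cost of sending any play to any such arm, including the displacement of other plays.

**From reductions to instances.** Call arm $m$ *tied* in $S$ if some row has a zero in column $m$ and a zero in another column. Put

$$\alpha'=\frac{\alpha}{48f\lceil\log_2(2M)\rceil}.$$

**Lemma 3** *There are a reduction $S'$ and a set $A$ of arms, all tied in $S'$, with $\sum_{m\in A}(S')_m^{(f+1)}\ge\alpha'$.*

The reduction attaining $\alpha$ need not have ties, in which case small lies change no decision. Lemma 3 creates ties on many arms at once while keeping those arms expensive to check.

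## The Online Learning Problem

### Parameter Estimation

Estimation runs in phases $i=0,1,\dots$, with

$$\Delta_i=2^{-i},\qquad\tau_i=\Delta_i/10,\qquad \ell_i=\lceil200L/\Delta_i^2\rceil .$$

Let $\widehat P_{m,j}$ be the fraction of past slots with $D_{t,m}\ge j$, initially $1$. At the start of a phase, form $\widehat U$ from $\widehat{\boldsymbol P}$ and the current mean estimates $\widehat{\boldsymbol\mu}$. Put $\widehat r(\boldsymbol a)=\max_{\boldsymbol b}\widehat U(\boldsymbol b)-\widehat U(\boldsymbol a)$. Let $\boldsymbol a^{k,m}$ minimize $\widehat r$ subject to $a_k=m$, and define its *price*

$$\pi_{k,m}=\max\{0,\ \widehat r(\boldsymbol a^{k,m})-46K\Delta_i\}.$$

These profiles and prices stay fixed during the phase.

To obtain the *testimony* of play $k$ on arm $m$, use $\boldsymbol a^{k,m}$ for $\ell_i$ slots with $k$ first on arm $m$, and average its reports. It is always served because $D_{t,m}\ge1$. We also maintain a set $E$ of *exposed* plays.

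**Algorithm 1: `CrossCheck`$(m)$ in phase $i$**

1. Let $h=f-|E|$. Sort the plays outside $E$ by increasing $\pi_{k,m}$.
2. Obtain testimonies from the first $h+1$ plays. If they lie within $4\tau_i$ of each other, let $z$ be the first testimony.
3. Otherwise declare a *dispute*. Obtain testimonies from the next $h$ plays, and let $z$ be the median of all $2h+1$. Add to $E$ every play whose testimony differs from $z$ by more than $2\tau_i$.
4. Set $\widehat\mu_m$ to the projection of $z$ onto $[0,1]$.

For the analysis, draw in advance the first $T$ rewards of each play on each arm. Let $\mathcal E$ be the event that both of the following hold:

- In each of these sequences, every block of $n$ consecutive rewards has average within $\sqrt{2L/n}$ of its mean.
- After each slot $t\le T$, $|\widehat P_{m,j}-P_{m,j}|\le\sqrt{2L/t}$ for all $m$ and $j\le K$.

Sub-Gaussian tail bounds and a union bound give $\mathbb P[\mathcal E^c]\le4MKT^2e^{-L}=1/T$.

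**Lemma 4** *On $\mathcal E$, every completed call in phase $i$ gives $|\widehat\mu_m-\mu_m|\le\Delta_{i+1}$. Only faulty plays are exposed, and the whole run contains at most $|F|$ disputes.*

Thus every checked arm needs up to $f+1$ testimonies, but the number of disputes does not grow with $M$. This is why $\alpha$ is a sum and $\beta$ is a maximum.

### Online Learning Algorithm

Algorithm 2 audits until greater accuracy is no longer worth its price. Afterwards each play is guided by its own reports, clipped to the audited interval. The parameter $B\in(0,\infty]$ limits spending on checks when there is no dispute. The algorithm does not need to compute $\alpha$ or $\beta$.

**Algorithm 2: `AuditActPrf`$(B)$**

Start with $\widehat{\boldsymbol\mu}=\boldsymbol0$, $E=\emptyset$, and all arms *active*. For $i=0,1,\dots$:

1. Form $\widehat r$ and the prices.
2. For each active arm $m$, test whether all profiles with $\widehat r(\boldsymbol a)\le18K\Delta_i$ give it the same load. If so, record this load as $\bar n_m$ and change $m$ from active to *settled*.
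3. Over the active arms, compute $\widehat\alpha_i=\sum_m\pi_m^{(f+1)}$ and $\widehat\beta_i=\max_m\pi_m^{(2f+1)}$.
4. Go to the final stage, with $\Delta=\Delta_i$, if no arm is active or if
$$\text{(a) }\ \ell_i(\widehat\alpha_i+f\widehat\beta_i)>\Delta_iT\qquad\text{or}\qquad\text{(b) }\sum_{j\le i}\ell_j\widehat\alpha_j>B .$$
5. Run `CrossCheck`$(m)$ for each active arm.

*Final stage.* In each remaining slot:

6. Let $N_{k,m}$ and $\bar X_{k,m}$ be the number and average of the reports of $k$ on $m$ during this stage. For active $m$, let $u_{k,m}$ be the projection of $\bar X_{k,m}+\sqrt{2L/N_{k,m}}$ onto $[\widehat\mu_m-\Delta,\widehat\mu_m+\Delta]\cap[0,1]$, using the upper endpoint if $N_{k,m}=0$. For settled $m$, let $u_{k,m}=0$.
7. With the current $\widehat{\boldsymbol P}$, choose a profile and service positions $j_k$ that maximize $\sum_k(u_{k,a_k}\widehat P_{a_k,j_k}-c_{k,a_k})$, subject to load $\bar n_m$ on each settled arm.

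The algorithm halts after slot $T$. If a step is infeasible, which can happen only outside $\mathcal E$, it plays arbitrarily.

Each optimization is a weighted matching between plays and nodes $v_{m,j}$, where $v_{m,j}$ represents position $j$ on arm $m$. We impose $a_k=m$ by deleting edges, an upper bound on a load by deleting nodes, and a lower bound by requiring the first nodes of that arm to be covered. Step 2 needs the best profile with a smaller load, and the best with a larger load, than that of a maximizer of $\widehat U$. Closing gaps in a service order never lowers the weight, since the multipliers are nonnegative and $\widehat P_{m,j}$ is nonincreasing in $j$. The running time is therefore polynomial.

**Lemma 5** *Let $S$ be the reduction in Lemma 2. On $\mathcal E$, the following hold after step 2 of every phase $i$.*

1. *Every settled arm has $\bar n_m=n_m(\boldsymbol a^*)$.*
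2. *Every active arm has $|\widehat\mu_m-\mu_m|\le\Delta_i$.*
3. *For every active $m$ and every $k$, $\pi_{k,m}\le\frac54S_{k,m}$ and $r(\boldsymbol a^{k,m})\le2\pi_{k,m}+67K\Delta_i$.*

By Lemma 5, the prices control the true cost of auditing, and no reporting strategy can inflate them beyond a fixed multiple of one reduction.

**Theorem 1** *For every $C\in[0,1/2]^{K\times M}$ and $B\in(0,\infty]$, Algorithm 2 satisfies*

$$R_T^0=O\big(fB+K\sqrt{fMLT}\big),$$

$$R_T^f=O\Big(f(\kappa L)^{1/3}T^{2/3}+fT\sqrt{\alpha L/B}+K\sqrt{fMLT}\Big).$$

### Fundamental Limits

**Theorem 2** *For every $C\in[0,1/2]^{K\times M}$, every $T$ and every algorithm,*

$$\text{(i) }R_T^0\ge\frac1{16}\sqrt{\frac TK},\qquad \text{(ii) }R_T^f\ge\frac{\beta^{1/3}T^{2/3}}{16},\qquad \text{(iii) }R_T^f\ge\frac T{16}\min\Big\{1,\sqrt{\alpha'/R_T^0}\Big\}.$$

The hard instances have $D_{t,m}=K$. Theorem 2 therefore holds under any service rule, even if $\boldsymbol P$ is known.

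**Corollary 1** *For every such $C$ and $T\ge M$, the infimum of $R_T^f$ over algorithms lies between*

$$\Omega\Big(\Big(\frac{\kappa}{f\log M}\Big)^{1/3}T^{2/3}\Big)\quad\text{and}\quad O\Big(f(\kappa L)^{1/3}T^{2/3}+K\sqrt{fMLT}\Big).$$

If $\kappa>0$ and also $T\ge K^6M^3L/(f^3\kappa^2)$, the first term of the upper bound dominates. The two bounds then differ by a factor $O(f^{4/3}(L\log M)^{1/3})$.

**Corollary 2** *Fix $C$ and $f$, and let $T\to\infty$. Up to logarithms and constants depending on $C$ and $f$, the optimal rates are:*

| Redundancy | Best $R_T^f$ | Best $R_T^f$ subject to $R_T^0=\widetilde O(\sqrt T)$ |
|---|---|---|
| $q\ge2f+1$ | $T^{1/2}$ | $T^{1/2}$ |
| $f+1\le q\le2f$ | $T^{2/3}$ | $T^{2/3}$ |
| $q\le f$ | $T^{2/3}$ | $T^{3/4}$ |

*In the last class, for each $x\in[1/2,2/3]$, the best $R_T^f$ subject to $R_T^0=\widetilde O(T^x)$ is $\widetilde\Theta(T^{1-x/2})$.*

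In the middle class, the higher exponent is paid only if someone actually lies. In the last class, optimal protection costs order $T^{2/3}$ even when everyone is honest.

## Examples

We evaluate the classification analytically on two families.

**Metric costs.** Suppose that costs are distances. By the triangle inequality, a play located at arm $m$ is a stand-in at $m$ for every play. Placing $2f+1$ users at each arm therefore guarantees regret $\widetilde O(\sqrt T)$, wherever the other users are.

**Chen and Xie's costs.** Take $M=15$, $K=15s$ and $c_{k,m}=|(k\bmod15)-m|/30$. The case $s=2$ is their default matrix. Each position holds $s$ identical plays, so $q\ge s$. A play at position $x$ is a stand-in at arm 2 for a play at position 2 only if

$$|x-2|+|2-m'|\le|x-m'|\quad\text{for all }m'\in[15].$$

For $x\ne2$ this fails at $m'=\max\{x,1\}$. Hence $q=s$.

With $f=1$, fleets of 15, 30 and 45 users thus have exponents $3/4$, $2/3$ and $1/2$ in the last column of Corollary 2. These are worst-case rates over reward and resource distributions.

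## Conclusion

With honest users, every bounded cost matrix has regret exponent $1/2$. With misreporting users, the exponent is determined by the number of stand-ins, and the coefficient of $T^{2/3}$ is governed by two order statistics of the reduced cost matrices. We have not determined the exact dependence on $f$ or the best additive $\sqrt T$ term. Upper bounds under a service order that the users cannot control also remain open.

## Appendix: Proofs

### Proof of Lemma 1

Let $S$ be a reduction and choose $k$ with $S_{k,m}=0$. The formula for $S^k$ is unchanged by row and column shifts of $C$, so

$$S^k_{l,m}=S_{l,m}-\min_{m'}(S_{l,m'}-S_{k,m'})\ge S_{l,m}.$$

The inequality follows by taking $m'$ to be a zero of row $l$. Since $S^k$ is itself a reduction, the first claim follows. The second follows because $S^k_{l,m}=0$ exactly when $l$ is a stand-in for $k$ at $m$. ∎

### Proof of Lemma 2

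Write $n_m=n_m(\boldsymbol a^*)$ and $w_{m,j}=\mu_mP_{m,j}$, which is nonincreasing in $j$. Form a directed multigraph on $[M]\cup\{o\}$ with the following arcs:

- for each $k$ and $m\ne a_k^*$, a *play arc* $a_k^*\to m$ of length $c_{k,m}-c_{k,a_k^*}$;
- for each $m$ with $n_m\ge1$, an arc $o\to m$ of length $w_{m,n_m}$;
- for each $m$, an arc $m\to o$ of length $-w_{m,n_m+1}$.

A cycle $o\to m\to o$ has nonnegative length. In any other simple cycle, the play arcs belong to distinct plays. Moving those plays along their arcs gives a profile whose regret equals the length of the cycle. Hence no cycle is negative.

Let $\theta_m=\operatorname{dist}(o,m)$, which is finite, and set

$$S_{k,m}=c_{k,m}-c_{k,a_k^*}+\theta_{a_k^*}-\theta_m .$$

The triangle inequality gives $S\ge0$. The entries $S_{k,a_k^*}$ are zeros in all rows and all occupied columns. If $n_m=0$, a shortest path to $m$ ends with a play arc, which gives a zero in column $m$. So $S$ is a reduction.

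Let $\boldsymbol a$ attain $g_m$. Take the play arcs that turn $\boldsymbol a^*$ into $\boldsymbol a$. For each arm whose load falls by $d$, add $d$ copies of its arc from $o$. For each arm whose load rises by $d$, add $d$ copies of its arc to $o$. This is a circulation, and monotonicity of $w$ bounds its total length by $r(\boldsymbol a)$. It decomposes into nonnegative simple cycles, one of which contains both $o$ and $m$. Therefore

$$\theta_m+\operatorname{dist}(m,o)\le g_m .$$

The lemma is trivial for $m=a_k^*$. Otherwise, join a shortest path from $o$ to $a_k^*$, the arc of $k$ to $m$, and a shortest path from $m$ to $o$. This closed walk has length

$$S_{k,m}+\theta_m+\operatorname{dist}(m,o)\le S_{k,m}+g_m.$$

Decompose it into simple cycles. A cycle containing that arc of $k$ is no longer than the walk, and it gives the required profile. ∎

### Proof of Lemma 3

Assume $\alpha>0$, since otherwise $A=\emptyset$ works. Let $S$ attain $\alpha$, and put $\lambda_m=S_m^{(f+1)}$ and $Z_m=\{k:S_{k,m}=0\}$. For $k\in Z_m$, choose $\nu(k,m)\in\arg\min_{m'\ne m}S_{k,m'}$. Let

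$$d_m=\max_{k\in Z_m}S_{k,\nu(k,m)}.$$

**Choosing the arms.** Arms with $\lambda_m>\alpha/(2M)$ contribute at least $\alpha/2$ to $\sum_m\lambda_m$. Their values lie in $J=\lceil\log_2(2M)\rceil$ intervals of the form $(\lambda,2\lambda]$. Split the arms in each interval according to whether $d_m<\lambda/2$. One of the resulting $2J$ classes, $A_0$, satisfies $|A_0|\lambda\ge\alpha/(8J)$.

On $A_0$, draw an arc $m\to\nu(k,m)$ whenever $k\in Z_m$ and $\nu(k,m)\in A_0$. Since $\lambda_m>0$, we have $|Z_m|\le f$. Every subgraph therefore has a vertex of total degree at most $2f$, and the graph is $(2f+1)$-colourable. Let $A$ be a largest colour class. Then

$$|A|\ge|A_0|/(3f),\qquad \nu(k,m)\notin A\ \text{ for all }m\in A,\ k\in Z_m.\tag{1}$$

**Creating ties.** Add $d_m$ to column $m$ for each $m\in A$. Then subtract from each row $k$ its new minimum $z_k$, and call the result $S'$. Columns outside $A$ keep their zeros.

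For $m\in A$, take $k\in Z_m$ attaining $d_m$. By (1), before the subtraction row $k$ equals $d_m$ in columns $m$ and $\nu(k,m)$, and is at least $d_m$ elsewhere. Hence $S'$ is a reduction in which every arm of $A$ is tied.

**Preserving the prices.** We claim that $(S')_m^{(f+1)}\ge\lambda/2$ for each $m\in A$.

First suppose that $d_m<\lambda/2$ throughout $A_0$. Every row of $S$ has a zero, so $z_k<\lambda/2$ for all $k$. The claim follows from $\lambda_m>\lambda$.

Now suppose that $d_m\ge\lambda/2$ throughout $A_0$. Fix $m\in A$ and $k\notin Z_m$, and choose $b\ne m$ with $S_{k,b}=0$. If $b\notin A$, then $z_k=0$. If $b\in A$, then (1) gives $z_k\le S_{k,\nu(k,b)}\le S_{k,m}$. In both cases

$$S'_{k,m}=S_{k,m}+d_m-z_k\ge\lambda/2.$$

Since $|Z_m|\le f$, the claim follows.

Summing over $A$ gives at least $|A|\lambda/2\ge\alpha/(48fJ)$. ∎

### Proof of Lemma 4

Assume inductively that $E\subseteq F$, so at most $h$ unexposed plays are faulty. On $\mathcal E$, an honest testimony is within $\sqrt{2L/\ell_i}\le\tau_i$ of $\mu_m$.

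If there is no dispute, at least one of the $h+1$ testimonies is honest. Hence $|z-\mu_m|\le5\tau_i=\Delta_{i+1}$.

In a dispute, a majority of the $2h+1$ testimonies is honest, so $|z-\mu_m|\le\tau_i$. No honest play is then exposed. Two testimonies differ by more than $4\tau_i$, so at least one play is exposed. Thus each completed dispute exposes a new faulty play, and no dispute can begin once all faulty plays are exposed.

Projection onto $[0,1]$ does not increase the error. ∎

### Proof of Lemma 5

We prove by induction that, at the start of phase $i$,

$$|\widehat P_{m,j}-P_{m,j}|\le\Delta_i,\qquad |\widehat\mu_m-\mu_m|\le\begin{cases}\Delta_i&m\text{ active},\\ g_m/(8K)&m\text{ settled}.\end{cases}\tag{2}$$

This holds for $i=0$. Assume it for phase $i$.

The reward sums in $U(\boldsymbol a)$ and $U(\boldsymbol a^*)$ differ in at most $2K$ terms $\mu_mP_{m,j}$. Each such term belongs to an arm with $g_m\le r(\boldsymbol a)$. By (2), it is estimated with error at most $2\Delta_i+r(\boldsymbol a)/(8K)$. Hence

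$$|\widehat U(\boldsymbol a^*)-\widehat U(\boldsymbol a)-r(\boldsymbol a)|\le\tfrac14r(\boldsymbol a)+4K\Delta_i .$$

Applying this to a maximizer of $\widehat U$ gives $\widehat r(\boldsymbol a^*)\le4K\Delta_i$. Consequently, for all $\boldsymbol a$,

$$\tfrac34r(\boldsymbol a)-4K\Delta_i\le\widehat r(\boldsymbol a)\le\tfrac54r(\boldsymbol a)+8K\Delta_i.\tag{3}$$

The profiles tested in step 2 thus include all those with $r(\boldsymbol a)\le8K\Delta_i$, and in particular $\boldsymbol a^*$. If $m$ is settled in this step, then $\bar n_m=n_m(\boldsymbol a^*)$ and $g_m>8K\Delta_i$. Its estimate, which is never updated again, has error at most $\Delta_i<g_m/(8K)$.

If $m$ stays active, some tested profile gives it a load different from $n_m(\boldsymbol a^*)$. By (3), $g_m\le\frac43\cdot22K\Delta_i\le30K\Delta_i$. Lemma 2 and (3) now give

$$\widehat r(\boldsymbol a^{k,m})\le\tfrac54(S_{k,m}+30K\Delta_i)+8K\Delta_i\le\tfrac54S_{k,m}+46K\Delta_i .$$

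So $\pi_{k,m}\le\frac54S_{k,m}$. The left side of (3) gives

$$r(\boldsymbol a^{k,m})\le\tfrac43(\pi_{k,m}+50K\Delta_i)\le2\pi_{k,m}+67K\Delta_i.$$

This proves the three claims for phase $i$. If phase $i+1$ is reached, at least $\ell_i$ slots have elapsed, so the error of $\widehat{\boldsymbol P}$ is at most $\tau_i\le\Delta_{i+1}$. Lemma 4 supplies the remaining part of (2). ∎

### Proof of Theorem 1

Since $r\le2K$, the event $\mathcal E^c$ contributes at most $2K$. On $\mathcal E$, Lemma 5 gives $\widehat\alpha_i\le\frac54\alpha$ and $\widehat\beta_i\le\frac54\beta$. Also $\ell_i\le201L/\Delta_i^2$. We use two bounds, valid for $x\ge0$, obtained by summing geometric series on each side of the crossing point:

$$\sum_i\min\Big\{\Delta_iT,\frac x{\Delta_i}\Big\}=O(\sqrt{xT}),\qquad \sum_i\min\Big\{\Delta_iT,\frac x{\Delta_i^2}\Big\}=O(x^{1/3}T^{2/3}).\tag{4}$$

**Auditing.** By Lemma 5, a slot of testimony costs at most $2\pi_{k,m}+67K\Delta_i$. Phase $i$ lasts at most $\min\{T,(2f+1)M\ell_i\}$ slots. By (4), the terms $67K\Delta_i$ sum to $O(K\sqrt{fMLT})$.

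The first $h+1$ unexposed plays have prices at most $\pi_m^{(f+1)}$. The next $h$ have prices at most $\pi_m^{(2f+1)}$. There are at most $f$ disputes, each with at most $f$ additional testimonies. The price terms of phase $i$ therefore sum to at most

$$2(f+1)\ell_i\widehat\alpha_i+2f^2\ell_i\widehat\beta_i\le4f\ell_i(\widehat\alpha_i+f\widehat\beta_i)\le4f\min\{\Delta_iT,\ 252\kappa L/\Delta_i^2\}.$$

The last step uses that condition (a) fails in every phase that reaches step 5. By (4), the total is $O(f(\kappa L)^{1/3}T^{2/3})$.

If $F=\emptyset$, there are no disputes. Since condition (b) also fails in these phases, the price terms then sum to at most $4fB$.

**Final stage.** Let $\phi(N)=\min\{1,2\sqrt{2L/N}\}$, with $\phi(0)=1$. For active $m$, the interval in step 6 contains $\mu_m$. On $\mathcal E$ we therefore have

$$|u_{k,m}-\mu_m|\le2\Delta\ \text{ for all }k,\qquad 0\le u_{k,m}-\mu_m\le\phi(N_{k,m})\ \text{ for }k\notin F .$$

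By Lemma 5, $\boldsymbol a^*$ with any service order is feasible in step 7, and the rewards of settled arms cancel in $r(\boldsymbol a_t)$. If no arm is active, the regret of this stage is zero.

Otherwise, compare the objective of step 7 at $\boldsymbol a_t$ and at $\boldsymbol a^*$, using

$$u\widehat P-\mu P=(u-\mu)P+u(\widehat P-P).$$

In slot $t$ the error of $\widehat{\boldsymbol P}$ is at most $\phi(t-1)$. Each faulty play contributes at most $2\Delta$ at each of the two profiles. Honest plays are optimistic at $\boldsymbol a^*$. Writing $j_{t,k}$ for the chosen positions, we obtain

$$r(\boldsymbol a_t)\le2K\phi(t-1)+4|F|\Delta+\sum_kP_{a_{t,k},j_{t,k}}\,\phi(N_{k,a_{t,k}}).\tag{5}$$

The first terms of (5) sum to $O(K\sqrt{LT})$.

The last terms are nonnegative, so we may bound their expectation without restricting to $\mathcal E$. Given the past, $P_{a_{t,k},j_{t,k}}$ is the probability that $k$ is served, and service increases $N_{k,a_{t,k}}$ by one. Moreover $\sum_{n=0}^{N-1}\phi(n)\le7\sqrt{LN}$, and each play is served at most $T$ times. By Cauchy–Schwarz, these terms have total expectation at most $7K\sqrt{MLT}$.

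The middle term vanishes if $F=\emptyset$, which proves the bound on $R_T^0$. In general, stopping by (a) implies $\Delta^3\le252\kappa L/T$. Stopping by (b) implies $\Delta^2\le335\alpha L/B$, because $\sum_{j\le i}\Delta_j^{-2}\le\frac43\Delta_i^{-2}$. Hence

$$4f\Delta T=O\big(f(\kappa L)^{1/3}T^{2/3}+fT\sqrt{\alpha L/B}\big).$$

Adding the contributions proves the bound on $R_T^f$. ∎

### Proof of Theorem 2

All instances below have $D_{t,m}=K$ and Gaussian rewards of variance one. Let $S$ be a reduction with $\boldsymbol\theta\in[1/4,3/4]^M$. When $\boldsymbol\mu=\boldsymbol\theta$, we have $r(\boldsymbol a)=\sum_kS_{k,a_k}$.

Suppose that row $k$ ties arm $m$. For $0<\epsilon\le1/4$, define worlds $+$ and $-$ by changing $\mu_m$ to $\theta_m\pm\epsilon$. Fix a faulty set and a reporting strategy in each world. Let $Q^\pm$ be the resulting laws of the actions and reports.

Let $Y$ count the slots in which $k$ pulls $m$. The regrets in the two worlds are at least $\epsilon(T-\mathbb E^+Y)$ and $\epsilon\,\mathbb E^-Y$. The larger of them is therefore at least

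$$\frac{\epsilon T}2\big(1-\operatorname{TV}(Q^+,Q^-)\big).\tag{6}$$

In each construction, reports are independent unit-variance Gaussians given the profile. By the chain rule for relative entropy, a report whose mean differs by $\delta$ between two worlds contributes $\delta^2/2$ (see Lattimore and Szepesvári 2020, Chapter 15). We also use Pinsker's inequality, $\operatorname{TV}\le\sqrt{\operatorname{KL}/2}$.

**(i)** Use any $S^k$, in which every arm is tied, and let all plays be honest. Then $\operatorname{TV}(Q^+,Q^-)\le\epsilon\sqrt{KT}$. Take $\epsilon=1/(4\sqrt{KT})$ in (6). This also shows that $R_T^0$ and $R_T^f$ are positive.

**(ii)** Assume $\beta>0$. By Lemma 1, choose $S=S^k$ and $m$ with $S_m^{(2f+1)}=\beta$. Split the $2f$ plays with the smallest entries in column $m$ into sets $F^+$ and $F^-$ of size $f$.

In world $+$, the set $F^+$ is faulty and reports with mean $\theta_m-\epsilon$ on arm $m$. In world $-$, the set $F^-$ is faulty and reports with mean $\theta_m+\epsilon$ on arm $m$. All other reports are truthful. Each of these $2f$ plays then has the same report distributions in both worlds.

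Let $N$ count the pulls of $m$ by the remaining plays. Each costs at least $\beta$ in world $-$, so $\mathbb E^-N\le R_T^f/\beta$. Thus

$$\operatorname{KL}(Q^-\|Q^+)=2\epsilon^2\,\mathbb E^-N,\qquad\operatorname{TV}(Q^+,Q^-)\le\epsilon\sqrt{R_T^f/\beta}.$$

Take $\epsilon=\min\{\frac14,\frac12\sqrt{\beta/R_T^f}\}$. Then (6) gives $R_T^f\ge\epsilon T/4$. Hence $R_T^f\ge T/16$ or $R_T^f\ge\beta^{1/3}T^{2/3}/4$. Since $\beta\le1$, either inequality implies (ii).

**(iii)** Assume $\alpha>0$ and use $S'$ and $A$ from Lemma 3. Let $Q^0$ be the law when $\boldsymbol\mu$ is the vector $\boldsymbol\theta$ of $S'$ and all plays are honest. For $m\in A$, let $F_m$ consist of the $f$ plays with the smallest entries in column $m$. Let $N_m$ count the pulls of $m$ by other plays. Then

$$R_T^0\ge\sum_{m\in A}(S')_m^{(f+1)}\,\mathbb E^0N_m ,$$

so some $m\in A$ has $\mathbb E^0N_m\le R_T^0/\alpha'$.

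Perturb this tied arm. In both worlds, let $F_m$ be faulty, reporting with mean $\theta_m$ on arm $m$ and truthfully elsewhere. Then $\operatorname{KL}(Q^0\|Q^\pm)=\epsilon^2\,\mathbb E^0N_m/2$. By the triangle inequality,

$$\operatorname{TV}(Q^+,Q^-)\le\epsilon\sqrt{R_T^0/\alpha'} .$$

Taking $\epsilon=\min\{\frac14,\frac12\sqrt{\alpha'/R_T^0}\}$ in (6) proves (iii). ∎

### Proofs of the Corollaries

Substitute $R_T^0\le R_T^f$ in Theorem 2(iii). For $T\ge M\ge\alpha'$, this gives $R_T^f\ge(\alpha')^{1/3}T^{2/3}/16$. Together with Theorem 2(ii), it proves the lower bound of Corollary 1. The upper bound is Theorem 1 with $B=\infty$.

For Corollary 2, apply Lemma 1 in each class.

- If $q\ge2f+1$, then $\alpha=\beta=0$. Use Theorem 1 with $B=1$ and Theorem 2(i).
- If $f+1\le q\le2f$, then $\alpha=0<\beta$. Use Theorem 1 with $B=1$ and Theorem 2(ii).
- If $q\le f$, then $\alpha>0$. Corollary 1 gives the unconstrained rate. Theorem 1 with $B=T^x$ and Theorem 2(iii) give the constrained rates. ∎

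## References

Agarwal, A.; Hsu, D.; Kale, S.; Langford, J.; Li, L.; and Schapire, R. 2014. Taming the monster: A fast and simple algorithm for contextual bandits. In *ICML*.

Ahuja, R. K.; Magnanti, T. L.; and Orlin, J. B. 1993. *Network Flows*. Prentice Hall.

Awerbuch, B.; and Kleinberg, R. 2008. Competitive collaborative learning. *Journal of Computer and System Sciences*, 74(8).

Bartók, G.; Foster, D.; Pál, D.; Rakhlin, A.; and Szepesvári, C. 2014. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4).

Chen, J.; and Xie, H. 2022. An online learning approach to sequential user-centric selection problems. In *AAAI*.

Ghaffari, F.; Wang, X.; Zuo, J.; and Hajiesmaili, M. 2024. Multi-agent stochastic bandits robust to adversarial corruptions. arXiv:2411.08167.

Gupta, N.; and Vaidya, N. H. 2019. Randomized reactive redundancy for Byzantine fault-tolerance in parallelized learning. arXiv preprint.

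Hirt, M.; Maurer, U.; and Przydatek, B. 2000. Efficient secure multi-party computation. In *ASIACRYPT*.

Hu, Z.; Wang, Y.; and Chen, C. 2025. Robust decentralized multi-armed bandits: From corruption-resilience to Byzantine-resilience. arXiv:2511.10344.

Lattimore, T.; and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Mitra, A.; Adibi, A.; Pappas, G. J.; and Hassani, H. 2022. Collaborative linear bandits with adversarial agents: Near-optimal regret bounds. In *NeurIPS*.

Rangi, A.; Tran-Thanh, L.; Xu, H.; and Franceschetti, M. 2022. Saving stochastic bandits from poisoning attacks via limited data verification. In *AAAI*. arXiv:2102.07711.

Seldin, Y.; Bartlett, P.; Crammer, K.; and Abbasi-Yadkori, Y. 2014. Prediction with limited advice and multiarmed bandits with paid observations. In *ICML*.

Wang, X.; Xie, H.; and Lui, J. C. S. 2022. Multiple-play stochastic bandits with shareable finite-capacity arms. In *ICML*. arXiv:2206.08776.

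Wood, T.; Singh, R.; Venkataramani, A.; Shenoy, P.; and Cecchet, E. 2011. ZZ and the art of practical BFT execution. In *EuroSys*.

Xie, H.; Gu, H.; Huang, Y.; Tan, T.; and Lian, D. 2025. Multiple-play stochastic bandits with prioritized arm capacity sharing. arXiv:2512.21626.
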